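\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand\epsilon\varepsilon
\renewcommand\theta\vartheta

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Lik}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Optimal Ranking of the Nodes by Fitness\\
in a Latent Attribute Model with Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitness parameters say which nodes of a growing network are influential, but they are not observed. In the Indian-Buffet-type model of Boldi, Crimaldi and Monti, they have to be inferred from the way in which attributes spread. We determine how well any procedure can order the first $n$ nodes by fitness from the attribute matrix, assuming that the fitness parameters are i.i.d., non-constant, and bounded away from zero and infinity. Let $\beta\le1$ be the parameter that governs the arrival of new attributes. The largest expected Kendall's $\tau$ is asymptotic to an explicit constant times $n^{-1/2}$ if $\beta<1/2$, times $n^{-1/2}\ln n$ if $\beta=1/2$, and times $n^{\beta-1}$ if $1/2<\beta<1$. It stays away from zero only for $\beta=1$, and then it also stays away from the value of a perfect ranking. For $\beta\le1/2$ we give an asymptotically optimal score in closed form, whose only parameter is the coefficient of variation of the fitness.\\

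\noindent{\em Keywords:} Complex network, attribute matrix, Indian Buffet process, fitness, ranking, phase transition
\end{abstract}

\section{Introduction}

In many growing networks some nodes are more successful than their age would explain. Since the work of Bianconi and Barab\'asi \cite{BB}, this is usually modelled by giving each node a hidden \emph{fitness}. Anyone who fits such a model to data would like to know which nodes are the fittest, and so it matters whether the data contain this information.

In feature-based models, a network is described by a binary matrix that lists the attributes of each node. A standard law for this matrix is the Indian Buffet process \cite{GG,TG}, to which Berti, Crimaldi, Pratelli and Rigo \cite{BCPR} added random weights. Boldi, Crimaldi and Monti \cite{BCM} used a simpler dynamics of this kind as a model of competition. A newcomer adopts an attribute with probability equal to the share of the total fitness held by the nodes that have it. It also brings new attributes, at a rate governed by a parameter $\beta\le1$. A node's fitness therefore acts only through its attributes, where it is added to the fitness of all the other holders.

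The limit theorems in \cite{BCPR,BCM}, and the estimators for the related model in \cite{CDMQR}, concern global quantities such as the number of attributes. For individual nodes, \cite{BCM} proposes a Monte Carlo maximization of the likelihood and compares the resulting order with the true one by Kendall's $\tau$. With $\beta=0.9$ and $2000$ nodes, the reported values over all nodes lie between $0.15$ and $0.44$. These experiments leave open whether another method would do better, and whether more data would help. To our knowledge, no bound in either direction has been proved.

In this paper we ask for the \emph{largest expected Kendall's $\tau$ that any procedure can achieve} with $n$ nodes. For non-constant i.i.d.\ fitness parameters that are bounded away from zero and infinity, the answer has three parts.
\begin{enumerate}
\item For every $\beta<1$ the optimum tends to zero. For $\beta=1$ a positive correlation can be achieved, but a perfect one cannot be approached.
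\item For $1/2<\beta<1$ the optimum is asymptotic to a constant times $n^{\beta-1}$. The information comes from \emph{rare} attributes, which have a bounded number of holders.
\item For $\beta<1/2$ the optimum is asymptotic to a constant times $n^{-1/2}$, and at $\beta=1/2$ there is an extra factor $\ln n$. The information comes from fluctuations of \emph{widespread} attributes, and an explicit score extracts it optimally.
\end{enumerate}
We identify the constant for every $\beta<1$. The main difficulty is in the third part. There the uncertainty about the other nodes disturbs the likelihood score of a node by an amount as large as the score itself, so it cannot be neglected.

Fitness has also been estimated in preferential attachment networks \cite{PSS}, where each link identifies the node that attracted it. Recovery in Kendall's distance has been studied for pairwise comparisons \cite{KSY}. Neither setting has the pooling of the fitness of many nodes that occurs here. The value $1/2$ already appears in \cite{BCPR}, as a restriction in a central limit theorem for the mean number of attributes per node. Each column of the matrix is a randomly reinforced urn, and Gaussian fluctuations of such urns are known \cite{AMS}. Our proofs borrow local likelihood expansions from asymptotic statistics \cite{LY}, the Mecke formula \cite{LP}, and the link between urns and birth processes \cite{AK}. The score for $\beta\le1/2$ was suggested by Kalman--Bucy theory \cite{KB}. We prove its optimality by an approximate integration by parts, of the kind used in the cavity method \cite{Tal}.

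Section~\ref{sec:model} recalls the model and states the main result. Section~\ref{sec:lik} bounds the influence of one node on the likelihood. Sections~\ref{sec:rare} and~\ref{sec:wide} treat $\beta>1/2$ and $\beta\le1/2$, respectively. Section~\ref{sec:concl} summarizes the results and lists what remains open.

\section{The model and the ranking problem}\label{sec:model}

We recall the dynamics of \cite{BCM}. Fix $\alpha>0$ and $\beta\in(-\infty,1]$. The fitness parameters $R_1,R_2,\dots$ are i.i.d., and $S_j=R_1+\dots+R_j$. We write $Z_{j,k}=1$ if node $j$ has attribute $k$, and $Z_{j,k}=0$ otherwise. Node $1$ has a Poi$(\alpha)$ number of attributes. Given the fitness parameters and the first $j$ rows, node $j+1$ adopts each existing attribute $k$ with probability $P_j(k)$ and brings $N_{j+1}\sim{\rm Poi}(\Lambda_j)$ new ones, all independently, where
\[
P_j(k)=\frac1{S_j}\sum_{l\le j}R_lZ_{l,k},\qquad \Lambda_j=\alpha S_j^{\beta-1}.
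\]
Throughout the paper we assume that
\begin{equation}\label{ass}
0<v\le R_1\le\bar v<\infty\quad\text{and $R_1$ is not a.s.\ constant.}
\end{equation}
The upper bound is stronger than the second-moment condition of \cite{BCM}. It holds in all the simulations of that paper.

The attributes of node $1$ are adopted by every node, and their number is independent of everything else. We delete them. Replacing $R_i$ by $R_i/\E R_1$ and $\alpha$ by $\alpha(\E R_1)^{\beta-1}$ then changes neither the law of the matrix nor the order of the nodes. So we assume that $\E R_1=1$, and we put
\[
\sigma^2={\rm Var}(R_1),\qquad g(x)=\E\sgn(x-R_1),\qquad
\kappa=\E[R_1g(R_1)]=\tfrac12\E|R_1-R_2|,
\]
with $\sgn0=0$.

Let $Z$ be the matrix of the first $n$ nodes and let $R=(R_1,\dots,R_n)$. A \emph{score} is a vector $U\in\mathbb R^n$ computed from $Z$, possibly with independent randomization. It may depend on $\alpha$, $\beta$ and the law of $R_1$. Kendall's $\tau$ and its best expected value are
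\[
\tau_n(U)=\frac1{n(n-1)}\sum_{i\ne j}\sgn(U_i-U_j)\sgn(R_i-R_j),\qquad
\tau_n^*=\sup_U\E\tau_n(U).
\]
Tied pairs count zero. Thus an observer who knew $R$ would obtain the expected value $\Prob(R_1\ne R_2)$.

\subsection{Theoretical results on the best ranking}

\begin{theorem}\label{th:main}
Assume \eqref{ass}. For $\beta<1$ there is a constant $K_\beta\in(0,\infty)$, depending also on $\alpha$ and on the law of $R_1$, such that, as $n\to\infty$,
\begin{itemize}
\item[a)] $\tau_n^*\sim K_\beta\,n^{-1/2}$ for $\beta<1/2$;
\item[b)] $\tau_n^*\sim K_{1/2}\,n^{-1/2}\ln n$ for $\beta=1/2$;
\item[c)] $\tau_n^*\sim K_\beta\,n^{\beta-1}$ for $1/2<\beta<1$.
\end{itemize}
The constants are given by \eqref{Klow}, \eqref{Kcrit} and \eqref{Khigh}, respectively. Moreover,
\begin{itemize}
\item[d)] $0<\liminf_n\tau_n^*\le\limsup_n\tau_n^*<\Prob(R_1\ne R_2)$ for $\beta=1$.
\end{itemize}
\end{theorem}

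Assertions a) and b) are proved in Theorem~\ref{th:wide}, assertion c) in Theorem~\ref{th:rare}, and assertion d) in Theorem~\ref{th:one}.

\begin{remark}
The output of the Monte Carlo algorithm of \cite{BCM} is a score. In the setting of the experiments of that paper, where $\beta=0.9$, its expected $\tau$ is therefore $O(n^{-0.1})$. Such a slow decay is easy to miss, since $2000^{-0.1}\approx0.47$.
\end{remark}

\section{Analysis of the likelihood}\label{sec:lik}

We write $C$ for constants that depend only on $\alpha$, $\beta$, $v$, $\bar v$ and the law of $R_1$. Put
\[
\epsilon_i=\frac1{\sqrt i}\sum_{b=1}^ib^{\beta-3/2},\qquad d_i=\frac1i\sum_{b=1}^ib^{\beta-1}.
\]
For $\beta<1$, $\epsilon_n$ has the order claimed for $\tau_n^*$. For $i\le n$ we have
\[
i^{-1}\vee i^{\beta-1}\le d_i\le\epsilon_i,\qquad i^{-1/2}\le\epsilon_i\le\sqrt{n/i}\;\epsilon_n,\qquad d_i\le(n/i)\,d_n.
\]
These two sequences will bound the first and second derivatives of the likelihood. Note that $d_n=o(\epsilon_n)$ exactly when $\beta\le1/2$.

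\subsection{A single attribute}

A \emph{column} is a nonzero $z\in\{0,1\}^n$ with $z_1=0$. It \emph{contains} $i$ if $z_i=1$. Its birth time $b=b(z)$ is the first node that it contains, and $c_j=z_1+\dots+c_j$. For $r\in[v,\bar v]^n$, we compute $S_j$, $\Lambda_j$ and $P_j=S_j^{-1}\sum_{l\le j}r_lz_l$ with $r$ in place of $R$. Set
\[
\rho_j=\frac1{S_j}\sum_{l\le j}r_l\one\{z_l=z_{j+1}\},\qquad
\ell_z=\sum_{j=b}^{n-1}\ln\rho_j,\qquad \nu_r(z)=\Lambda_{b-1}e^{\ell_z}.
\]
Given $R=r$, an attribute born at time $b$ has column $z$ with probability $e^{\ell_z}$. We write $\E_{r,b}$ for the expectation under this law, and $\mathcal F_j=\sigma(z_1,\dots,z_j)$. Since
\begin{equation}\label{rec}
P_l-P_{l-1}=\frac{r_l}{S_l}(z_l-P_{l-1})\qquad(P_0=0),
\end{equation}
the sequence $(P_j)_{j\ge b}$ is a martingale, and $P_b\le C/b$. Up to constant factors, $P_j$ equals $c_j/j$ and $1-P_j$ equals $(j-c_j)/j$. With $\partial_i=\partial/\partial r_i$, define
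\[
J_i(z)=(\partial_i\ell_z)^2+\sum_{j=b}^{n-1}|\partial_i^2\ln\rho_j|.
\]

\begin{lemma}\label{lem:col}
Uniformly in $r$, $n$, $b$ and $i$:
\begin{itemize}
\item[a)] $\E_{r,b}[z_iJ_i]\le C/i$ and $\E_{r,b}[z_i|\partial_i\ell_z|]\le C(bi)^{-1/2}$ for $i>b$, and both expectations are at most $C$ for $i=b$;
\item[b)] $\E_{r,b}[(1-z_i)J_i]\le C/(b\,(i\vee b))$;
\item[c)] $\E_{r,b}\bigl|\ln\bigl(bP_n(1-P_n)\bigr)\bigr|\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h=i\vee b$. For $j\ge h$,
\begin{equation}\label{der}
\partial_i\ln\rho_j=\frac{(z_i-P_j)(z_{j+1}-P_j)}{S_jP_j(1-P_j)},\qquad
\partial_i^2\ln\rho_j=\frac1{S_j^2}\Bigl(1-\frac{\one\{z_i=z_{j+1}\}}{\rho_j^2}\Bigr).
\end{equation}
Let $a_j=P_j$ if $z_i=1$ and $a_j=1-P_j$ if $z_i=0$. Given $\mathcal F_j$, the first expression in \eqref{der} is centred and has variance $(1-a_j)/(S_j^2a_j)$. The second has absolute mean at most three times this variance. Hence
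\[
\E_{r,b}[J_i\mid\mathcal F_h]\le4\,\E_{r,b}[I_i\mid\mathcal F_h],\qquad\text{where }
I_i=\sum_{j=h}^{n-1}\frac{1-a_j}{S_j^2a_j}.
\]
Let $A_j$ be the number of $l\le j$ with $z_l=z_i$. We have $1/(S_j^2a_j)\le a_j/(vA_j)^2$, and $a_j$ is the conditional probability that $A_{j+1}=A_j+1$. So, for every stopping time $h'\ge h$,
\begin{equation}\label{tail}
\E_{r,b}\Bigl[\sum_{j=h'}^{n-1}\frac1{S_j^2a_j}\Bigm|\mathcal F_{h'}\Bigr]\le\frac1{v^2}\sum_{k\ge A_h}\frac1{k^2}\le\frac C{A_h}.
\end{equation}
On $\{z_i=1\}$ this gives $\E_{r,b}[J_i\mid\mathcal F_i]\le C/c_i$. For $i>b$, the bound $P_{i-1}\le Cc_{i-1}/i$ yields
\[
\E_{r,b}[z_i/c_i]\le C/i,\qquad
\E_{r,b}[z_i/\sqrt{c_i}]\le Ci^{-1}\E_{r,b}\sqrt{c_{i-1}}\le C(bi)^{-1/2}.
\]
This proves a).

On $\{z_i=0\}$, let $h'$ be the first $j\ge h$ with $P_j>1/2$, or $n$ if there is none. The terms of $I_i$ before $h'$ have conditional mean at most $CP_h/h$ in total. By the maximal inequality, $h'<n$ has conditional probability at most $2P_h$. So \eqref{tail} gives $\E_{r,b}[I_i\mid\mathcal F_h]\le CP_h/A_h$. For $i<b$ this is at most $C/b^2$. For $i>b$ it is at most $CP_{i-1}/(i-c_{i-1})$, while $z_i=0$ has probability at most $C(i-c_{i-1})/i$ given $\mathcal F_{i-1}$. This proves b).

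For c), take $i=b$ or $i=1$, so that $a_j=P_j$ or $a_j=1-P_j$. The ratio $a_{j+1}/a_j$ is at least $v/(v+\bar v)$. It has conditional mean $1$ and conditional variance at most $C(1-a_j)/(S_j^2a_j)$. In this range $\ln x\ge(x-1)-C(x-1)^2$, so
\[
\E_{r,b}\ln(a_n/a_b)\ge-C\,\E_{r,b}I_i\ge-C.
\]
Since $\E_{r,b}[a_n/a_b]=1$, it follows that $\E_{r,b}|\ln(a_n/a_b)|\le C$. Finally, $bP_b(1-P_b)$ lies between two positive constants.
\end{proof}

\subsection{The whole matrix}

The order of the columns born at the same time carries no information, so we regard $Z$ as a multiset of columns. Given $R=r$, it is a Poisson process with intensity $\nu_r$. Let $\Lik_r(y)$ be the probability that $Z=y$, and let $\E_r$ be the corresponding expectation. For a column $z$,
\begin{equation}\label{mecke}
\Lik_r(y+z)=\frac{\nu_r(z)\,\Lik_r(y)}{\text{multiplicity of $z$ in $y+z$}}.
\end{equation}
For a function $f$ of the matrix, put $\|f\|=\sum_y|f(y)|$. Up to a term that does not depend on $r$,
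\[
\ln\Lik_r(Z)=\sum_{l=1}^{n-1}(N_{l+1}\ln\Lambda_l-\Lambda_l)+\sum_{z\in Z}\ell_z.
\]
Thus $G_i=\partial_i\ln\Lik_r(Z)$ is the sum of
\[
G_i^N=(\beta-1)\sum_{l=i}^{n-1}\frac{N_{l+1}-\Lambda_l}{S_l},\qquad
G_i^0=\sum_{z\in Z}(1-z_i)\partial_i\ell_z,\qquad
G_i^1=\sum_{z\in Z}z_i\partial_i\ell_z.
\]

\begin{lemma}\label{lem:mat}
Uniformly in $r$, $n$, $i$ and $j$:
\begin{itemize}
\item[a)] $\E_r(G_i^N)^2\le Ci^{\beta-2}$, $\ \sum_z\nu_r(z)J_i(z)\le Cd_i$, and $\E_rG_i^2\le Cd_i$;
\item[b)] $\E_r\sup_{r'}|\partial_i\partial_j\ln\Lik_{r'}(Z)|$ and $\|\partial_i\partial_j\Lik_r\|$ are at most $C(d_i+d_j)$;
\item[c)] if $\beta<1$, then $\E_r(G_i^0)^2\le C/i$ and $\|\partial_i\Lik_r\|=\E_r|G_i|\le C\epsilon_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $R=r$, the $N_b$ are independent Poisson variables with means at most $Cb^{\beta-1}$. This gives the first bound. By Lemma~\ref{lem:col},
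\[
\sum_z\nu_r(z)J_i(z)\le C\Bigl(\sum_{b<i}\frac{b^{\beta-1}}i+i^{\beta-1}+\sum_{b>i}b^{\beta-3}\Bigr)\le Cd_i.
\]
Given also the $N_b$, each of $G_i^0$ and $G_i^1$ is a sum of independent centred terms. This completes a). It also gives $\E_r(G_i^0)^2\le Ci^{-1}\sum_bb^{\beta-2}$. Together with
\[
\E_r|G_i^1|\le C\sum_{b<i}b^{\beta-1}(bi)^{-1/2}+Ci^{\beta-1}\le C\epsilon_i,
\]
this proves c).

For $l\ge i\vee j$ we have $\partial_i\partial_j\ln\rho_l=S_l^{-2}(1-\one\{z_i=z_j=z_{l+1}\}/\rho_l^2)$, which equals $\partial_i^2\ln\rho_l$ or $\partial_j^2\ln\rho_l$. For smaller $l$ it vanishes. Each of $S_l$, $\rho_l$ and $1-\rho_l$ changes by a bounded factor when $r$ varies, and hence so does $|\partial_i^2\ln\rho_l|$. Therefore
\[
\sup_{r'}|\partial_i\partial_j\ln\Lik_{r'}(Z)|\le C\sum_{z\in Z}\bigl(J_i(z)+J_j(z)\bigr)+C\sum_{l=i}^{n-1}\frac{N_{l+1}+1}{l^2}.
\]
Now b) follows from a) and from $\partial_i\partial_j\Lik_r=\Lik_r\,(G_iG_j+\partial_i\partial_j\ln\Lik_r)$.
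\end{proof}

\subsection{From the likelihood to Kendall's $\tau$}

From now on, functions of $r$ are evaluated at $r=R$ unless $r$ is specified. Put $s_{ij}=\sgn(R_i-R_j)$ and $\Delta_{ij}=\E[s_{ij}\mid Z]$.

\begin{lemma}\label{lem:pair}
For $\beta<1$ and $i\ne j$,
\[
\E|\Delta_{ij}|\le C(\epsilon_i+\epsilon_j),\qquad
\E\bigl|\Delta_{ij}-\kappa\,\E[G_i-G_j\mid Z]\bigr|\le C(d_i+d_j).
\]
\end{lemma}

\begin{proof}
By Bayes' formula, the two left-hand sides are
\[
\|\E[s_{ij}\Lik_R]\|\qquad\text{and}\qquad\|\E[s_{ij}\Lik_R-\kappa(\partial_i-\partial_j)\Lik_R]\|.
\]
Let $R^0$ be $R$ with the coordinates $i$ and $j$ replaced by $1$. Then $\E[s_{ij}\Lik_{R^0}]=0$, and $\|\Lik_R-\Lik_{R^0}\|\le C(\epsilon_i+\epsilon_j)$ by Lemma~\ref{lem:mat}~c). This is the first bound. By Lemma~\ref{lem:mat}~b), at a cost of $C(d_i+d_j)$ in norm we can replace $\Lik_R$ by
\[
\Lik_{R^0}+(R_i-1)\partial_i\Lik_{R^0}+(R_j-1)\partial_j\Lik_{R^0},
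\]
and its first derivatives by their values at $R^0$. The second expectation then vanishes, because $\E[s_{ij}(R_i-1)]=\kappa=-\E[s_{ij}(R_j-1)]$.
\end{proof}

For $\delta\in(0,1)$ and a score $U$, define
\[
\mathsf A_\delta(U)=\frac{\sum\E|U_i-U_j|}{n(n-1)},\qquad
\mathsf D_\delta(U)=\frac{\sum\E|\Delta_{ij}-(U_i-U_j)|}{n(n-1)},
\]
where both sums run over $i\ne j$ with $i,j>\delta n$.

\begin{lemma}\label{lem:red}
For $\beta<1$ we have $\tau_n^*\le C\epsilon_n$. Moreover, both $\tau_n^*$ and $\E\tau_n(U)$ differ from $\mathsf A_\delta(U)$ by at most $\mathsf D_\delta(U)+C\sqrt\delta\,\epsilon_n$, with $C$ independent of $\delta$.
\end{lemma}

\begin{proof}
The value $\E\tau_n(U)$ is the average over $i\ne j$ of $\E[\sgn(U_i-U_j)\Delta_{ij}]$. So $\tau_n^*$ lies between $\E\tau_n(U)$ and the average of $\E|\Delta_{ij}|$. By Lemma~\ref{lem:pair} and $\epsilon_i\le\sqrt{n/i}\,\epsilon_n$, the latter average is at most $C\epsilon_n$. For the same reason, the pairs with $i\wedge j\le\delta n$ contribute at most $C\sqrt\delta\,\epsilon_n$ in absolute value to either average. In the other pairs, replace $\Delta_{ij}$ by $U_i-U_j$.
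\end{proof}

\begin{remark}\label{rem:segment}
In \cite{BCM} the ranking is also evaluated on the first $\sqrt n$ or $n/2$ nodes only. The bound of Lemma~\ref{lem:pair} does not depend on $n$. Hence, for $\beta<1$, the best expected $\tau$ on the first $k$ nodes lies between $\tau_k^*$ and $C\epsilon_k$ for every $n\ge k$. In view of Theorem~\ref{th:main}, observing arbitrarily many later nodes does not change its order as $k\to\infty$.
\end{remark}

\section{Ranking by rare attributes: $\beta>1/2$}\label{sec:rare}

For $0<t_1<\dots<t_k\le1$, put
\[
w_k(t;x_1,\dots,x_k)=\prod_{h=1}^{k-1}(x_1+\dots+x_h)\prod_{h=1}^kt_h^{x_h-1},
\]
and write $w_k(t)=w_k(t;R_1,\dots,R_k)$. Fix an integer $B$. We call a column \emph{small} if it is born after time $n/B$ and contains at most $B^2$ nodes. For a small column $z$ containing exactly the nodes $l_1<\dots<l_k$, put $t_h=l_h/n$ and
\[
u_{l_h}(z)=\frac{\E[g(R_h)w_k(t)]}{\E[w_k(t)]}\in[-1,1].
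\]
In all other cases put $u_i(z)=0$. The score that we use is $U_i^B=\sum_{z\in Z}u_i(z)$.

\begin{theorem}\label{th:rare}
Assume \eqref{ass} and $1/2<\beta<1$. Then $n^{1-\beta}\tau_n^*$ converges to
\begin{equation}\label{Khigh}
K_\beta=2\alpha\sum_{k\ge1}\sum_{h=1}^k\int_{0<t_1<\dots<t_k<1}t_1^\beta\,\bigl|\E[g(R_h)w_k(t)]\bigr|\,dt\ \in(0,\infty).
\end{equation}
Moreover, $\lim_{B\to\infty}\liminf_n\E\tau_n(U^B)/\tau_n^*=1$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and $B>1/\delta$, and write $U=U^B$. The symbols $O$ and $o$ may depend on $\delta$ and $B$, and are uniform in $i,j>\delta n$ and in small columns. The constants $C_\delta$ do not depend on $B$.

Let $z$ be small, with nodes $l_1<\dots<l_k$, and let $W_h=R_{l_1}+\dots+R_{l_h}$. The intensity $\nu_R(z)$ is the product of $\alpha S_{l_1-1}^{\beta-1}$, of the factors $W_h/S_{l_{h+1}-1}$ for $h<k$, and of a factor $1-W_{c_l}/S_l$ for each $l\ge l_1$ with $z_{l+1}=0$. In particular $\nu_r(z)=O(n^{\beta-k})$ uniformly in $r$. Since $S_l/l\to1$ a.s., the product of the last group of factors is $(1+o(1))\prod_ht_h^{R_{l_h}}$ a.s., uniformly in $z$. By bounded convergence,
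\begin{equation}\label{yule}
\E|\nu_R(z)-\tilde\nu_R(z)|=o(n^{\beta-k}),\qquad
\tilde\nu_R(z)=\alpha n^{\beta-k}t_1^\beta\,w_k(t;R_{l_1},\dots,R_{l_k}).
\end{equation}

Fix distinct $i,j>\delta n$. Let $\mathcal A$ be the set of small columns containing $i$ or $j$, and let $Z(\mathcal A)$ count the columns of $Z$ in $\mathcal A$. Among the columns with $k$ nodes, at most $n^{k-1}$ contain $i$, and at most $n^{k-2}$ contain both $i$ and $j$. So $\nu_r(\mathcal A)=O(n^{\beta-1})$, and the small columns containing both have total intensity $O(n^{\beta-2})$. We estimate $\E|\Delta_{ij}-(U_i-U_j)|$ according to the value of $Z(\mathcal A)$.

\emph{The event $Z(\mathcal A)\ge2$.} The integrand is at most $1+2Z(\mathcal A)$, so this event contributes $O(n^{2\beta-2})=o(n^{\beta-1})$.

\emph{The event $Z(\mathcal A)=1$.} By \eqref{mecke}, its contribution is at most
\[
\sum_{z\in\mathcal A}\bigl\|\E\bigl[(s_{ij}-u_i(z)+u_j(z))\,\nu_R(z)\,\Lik_R\bigr]\bigr\|.
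\]
The columns containing both nodes are negligible. Suppose that $z$ contains $i$ but not $j$; the other case is symmetric. Let $R^0$ be $R$ with the coordinates $l_1,\dots,l_k,j$ replaced by $1$. Lemma~\ref{lem:mat}~c) gives $\|\Lik_R-\Lik_{R^0}\|=O(\epsilon_n)=o(1)$. With \eqref{yule}, we can therefore replace $\nu_R(z)\Lik_R$ by $\tilde\nu_R(z)\Lik_{R^0}$ at a cost of $o(n^{\beta-k})$. By independence, the expectation becomes
\[
\E\bigl[(g(R_i)-u_i(z))\,\tilde\nu_R(z)\bigr]\;\E[\Lik_{R^0}],
\]
which is zero by the definition of $u_i(z)$. So this event also contributes $o(n^{\beta-1})$.

\emph{The event $Z(\mathcal A)=0$.} Here $U_i=U_j=0$. We repeat the proof of the first bound of Lemma~\ref{lem:pair}, summing only over matrices in this event. The contribution is at most $C\sup_r\E_r[(|G_i|+|G_j|)\one\{Z(\mathcal A)=0\}]$. The terms $G_i^N$ and $G_i^0$ give $O(n^{-1/2})=o(n^{\beta-1})$. On this event $G_i^1$ involves only columns that are not small. By Lemma~\ref{lem:col}~a), those born by time $n/B$ give at most
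\[
C\sum_{b\le n/B}b^{\beta-1}(bi)^{-1/2}\le C_\delta B^{1/2-\beta}n^{\beta-1}.
\]
The others are born after $n/B$ and have $c_n>B^2$. By \eqref{rec}, $\E_{r,b}P_l^2\le C/b^2$ for all $l$. Also $\E_{r,b}[c_n\mid\mathcal F_i]\le C_\delta c_i$ for $b\le i$. Hence $\E_{r,b}[z_ic_n]$ is at most $C_\delta n/b^2$ for $b<i$, and at most $C_\delta$ for $b=i$. By Markov's inequality,
\[
\nu_r\{z:\ z_i=1,\ b(z)>n/B,\ c_n>B^2\}\le C_\delta B^{-\beta}n^{\beta-1}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mat}~a), these columns give at most $C_\delta B^{-\beta/2}n^{\beta-1}$.

Since $\beta/2>\beta-1/2$, the three cases show that
\[
\limsup_nn^{1-\beta}\,\mathsf D_\delta(U)\le C_\delta B^{1/2-\beta}.
\]
The same bounds on $\mathcal A$, together with \eqref{yule}, give
\[
\E|U_i-U_j|=\sum_{z\text{ small}}\E[\tilde\nu_R(z)]\,\bigl(|u_i(z)|+|u_j(z)|\bigr)+o(n^{\beta-1}).
\]
Summing over $i$ and $j$ produces Riemann sums, and $n^{1-\beta}\mathsf A_\delta(U)\to(1-\delta)K_{\delta,B}$. Here $K_{\delta,B}$ is the expression \eqref{Khigh} restricted to $k\le B^2$, $t_1>1/B$ and $t_h>\delta$. We apply Lemma~\ref{lem:red}, let $B\to\infty$, and then let $\delta\to0$. By monotone convergence, $n^{1-\beta}\tau_n^*\to K_\beta$, and $\liminf_nn^{1-\beta}\E\tau_n(U^B)\to K_\beta$ as $B\to\infty$.

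The constant is finite because $\tau_n^*\le C\epsilon_n$. It is positive because of the term $k=1$: for every monotone $f$,
\begin{equation}\label{mono}
2\,\E[g(R_1)f(R_1)]=\pm\,\E|f(R_1)-f(R_2)|,
\end{equation}
with the plus sign when $f$ is increasing.
\end{proof}

The next result covers $\beta=1$. It also shows that, for $\beta>1/2$, the optimal order is attained by a score that uses no knowledge of the parameters.

\begin{theorem}\label{th:one}
Assume \eqref{ass}. Let $U_i=1$ if node $i\ge2$ brings an attribute that is adopted again by time $n$, and $U_i=0$ otherwise.
\begin{itemize}
\item[a)] For $0<\beta<1$, $\ n^{1-\beta}\E\tau_n(U)\to\alpha\,\E\bigl|(\beta+R_1)^{-1}-(\beta+R_2)^{-1}\bigr|>0$.
\item[b)] For $\beta=1$, $\ \E\tau_n(U)\to e^{-\alpha}\int_0^1\E\bigl|\exp(\alpha t^{R_1})-\exp(\alpha t^{R_2})\bigr|\,dt>0$.
\item[c)] For $\beta=1$, $\ \sup_n\tau_n^*<\Prob(R_1\ne R_2)$.
\end{itemize}
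\end{theorem}

\begin{proof}
Since $\sgn(U_i-U_j)=U_i-U_j$, we have $\E\tau_n(U)=\frac2n\sum_i\E[U_ig_i]$, where $g_i=\frac1{n-1}\sum_{j\ne i}s_{ij}$ and $\E|g_i-g(R_i)|\to0$. For $i\ge2$,
\[
\E[U_i\mid R]=1-\exp\Bigl\{-\Lambda_{i-1}\Bigl(1-\prod_{l=i}^{n-1}(1-R_i/S_l)\Bigr)\Bigr\}\le Ci^{\beta-1}.
\]
For $i=\lceil nt\rceil$, the product is $t^{R_i}+o(1)$ and $\Lambda_{i-1}\sim\alpha(nt)^{\beta-1}$, a.s. Dominated convergence and \eqref{mono} give a) and b).

For c), let $r'$ be $r$ with the coordinates $i$ and $j$ exchanged. Expand $\ln\Lik_{r'}(Z)$ around $r$. The linear term has mean zero under $\E_r$, and $d_i=d_j=1$. So Lemma~\ref{lem:mat}~b) bounds the Kullback--Leibler divergence ${\rm KL}$ of $\Lik_r$ from $\Lik_{r'}$ by $C$. The inequality $\sum_y\min(\Lik_r(y),\Lik_{r'}(y))\ge\frac12e^{-\rm KL}$ \cite[Lemma 2.6]{Tsy} gives $\|\Lik_r-\Lik_{r'}\|\le2-e^{-C}$. Since $R'$ has the same law as $R$,
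\[
\E|\Delta_{ij}|=\bigl\|\E[\one\{R_i>R_j\}(\Lik_R-\Lik_{R'})]\bigr\|\le(1-\tfrac12e^{-C})\,\Prob(R_1\ne R_2).
\]
As in Lemma~\ref{lem:red}, $\tau_n^*$ is at most the average of the left-hand side.
\end{proof}

\section{Ranking by widespread attributes: $\beta\le1/2$}\label{sec:wide}

Put $\theta=\sqrt{1+4\sigma^2}$ and $\gamma=(\theta-1)/2$, so that $\gamma(1+\gamma)=\sigma^2$. For $t\in(0,1]$ and $s\in[0,1]$, let
\[
\varphi(t,s)=\frac1\theta\,(s\wedge t)^\gamma\bigl[(s\vee t)^{-1-\gamma}-(s\vee t)^\gamma\bigr].
\]
For a node $i$, write $\varphi_l=\varphi(i/n,l/n)$, and note that $\varphi_0=\varphi_n=0$. For a column $z$ with frequency $q=c_n/n\in(0,1)$, define
\[
\chi_i(z)=\frac{z_i-q}{q(1-q)},\qquad
T_i(z)=\frac1n\sum_{l=1}^nz_l\bigl[(l-1)\varphi_{l-1}-l\varphi_l\bigr].
\]
In this section $u_i(z)=\chi_i(z)T_i(z)$, and the score is
\begin{equation}\label{score}
U_i=\sum_{z\in Z}\chi_i(z)\,T_i(z).
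\end{equation}
For $i<n$, the weights in $T_i$ add up to zero, and they are negative for $l\le i$ and positive for $l>i$. So $T_i$ measures the change in the popularity of the attribute after node $i$. In the limit $\sigma\to0$ it equals $c_n/n-c_i/i$. With partial sums, all the $T_i$ of a column can be computed in $O(n)$ operations.

Two limiting objects enter the constants. First, run the model forever and let $p_k=\lim_jP_j(k)$, for the attributes $k$ born after time $1$. By Lemma~\ref{lem:col}~c) and Fatou's lemma, $0<p_k<1$ a.s. Given $(p_k)$, let $\omega_k,\omega_k'$ be independent Bernoulli$(p_k)$ variables, standardized to mean $0$ and variance $1$, and independent for different $k$. Independently of these, let $Y_k$ be i.i.d.\ centred Gaussian processes with covariance $\varphi$; they are constructed in Lemma~\ref{lem:clt}.

Second, let $(W_s)_{s\ge0}$ be the Markov process that starts from a copy of $R_1$ and, at rate $W_s$, increases by an independent copy of $R_1$. Let $\mathcal W$ be the limit of the mean-one martingale $e^{-s}W_s$.

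\begin{theorem}\label{th:wide}
Assume \eqref{ass} and $\beta\le1/2$. The score \eqref{score} satisfies $\E\tau_n(U)\sim\tau_n^*$. For $\beta<1/2$, $\sqrt n\,\tau_n^*$ converges to
\begin{equation}\label{Klow}
K_\beta=\kappa\int_0^1\!\!\int_0^1\E\Bigl|\sum_k\bigl(\omega_kY_k(s)-\omega_k'Y_k(t)\bigr)\Bigr|\,ds\,dt.
\end{equation}
For $\beta=1/2$, $\sqrt n\,\tau_n^*/\ln n$ converges to
\begin{equation}\label{Kcrit}
K_{1/2}=\sqrt{\frac8\pi}\;\alpha\kappa\,\theta^{-3/2}\,{\rm Beta}\Bigl(\frac1{2\theta},\frac32\Bigr)\,\E\sqrt{\mathcal W},
\end{equation}
where ${\rm Beta}$ is Euler's function. Both constants lie in $(0,\infty)$.
\end{theorem}

By Lemma~\ref{lem:pair}, the task is to compute the posterior mean of $G_i$. We will show that a column $z$ contributes $u_i(z)$ to it, up to a negligible error. We fix $\delta\in(0,1)$ and allow constants to depend on it. We often use the identity $\frac1n\sum_i|\chi_i|=2$.

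\subsection{Martingale estimates}

For a column born at time $b$, put
\begin{gather*}
\xi_l=z_l-P_{l-1},\qquad \zeta_l=(lR_l/S_l-1)\,\xi_l,\\
X_j=\sum_{l\le j}\xi_l,\qquad H_j=\sum_{l\le j}\zeta_l,\qquad M_j=\sum_{j<l\le n}\xi_l/l.
\end{gather*}
By \eqref{rec}, $H_j=jP_j-c_j$. We have $\xi_l=0$ for $l<b$ and $\xi_b=1$. Given $R$, the later $\xi_l$ are martingale differences with second moment at most $C/b$. Doob's inequality, \eqref{rec} and $P_n-q=H_n/n$ give, for $1\le m\le n$,
\begin{equation}\label{doob}
\begin{gathered}
\E_{r,b}\max_{j\le m}\,(X_j^2+H_j^2)\le\frac{Cm}b,\qquad \E_{r,b}\,q^2+\E_{r,b}P_m^2\le\frac C{b^2},\\
\E_{r,b}\max_{m\le j\le n}\bigl(M_j^2+(P_j-q)^2\bigr)\le\frac C{bm}.
\end{gathered}
\end{equation}

Let $\psi(t,s)=s\,\partial_s\varphi(t,s)$, with the left derivative at $s=t$, and write $\psi_l=\psi(i/n,l/n)$. For $t\ge\delta$, the functions $\varphi(t,\cdot)$ and $\psi(t,\cdot)$ have supremum norm and total variation at most $C$. On either side of $s=t$ we have $\partial_s(s\psi)=\sigma^2\varphi$, and $s\psi$ jumps by $-1$ at $s=t$. Hence
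\begin{equation}\label{ode}
\sigma^2\int_0^s\varphi(t,x)\,dx=s\,\psi(t,s)+\one\{s>t\}.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $\mathcal E=\frac1n\sum_l|\xi_l|/l$. Uniformly in $i>\delta n$,
\begin{align}
T_i&=\frac1n\sum_l(\varphi_l\zeta_l-\psi_l\xi_l)+O(\mathcal E),\label{rep1}\\
T_i&=M_i+\frac1n\sum_l\varphi_l\,(\zeta_l-\sigma^2M_l)+O(\mathcal E).\label{rep2}
\end{align}
Under $\E_{r,b}$, the $L^2$ norm of $\mathcal E$ is at most $C\ln n/(bn)$, and that of $T^*=\max_{i>\delta n}|T_i|$ is at most $C(bn)^{-1/2}$.
\end{lemma}

\begin{proof}
Insert $z_l=P_{l-1}+\xi_l$ in $T_i$ and sum by parts. Since $l(P_l-P_{l-1})=\zeta_l+\xi_l$, we get
\[
T_i=\frac1n\sum_l\bigl[\varphi_l\zeta_l-(l-1)(\varphi_l-\varphi_{l-1})\,\xi_l\bigr].
\]
We have $(l-1)(\varphi_l-\varphi_{l-1})=\psi_l+O(1/l)$. For $l\le i$ this holds because $\varphi_l$ is a bounded multiple of $(l/n)^\gamma$, and for $l>i$ because $\varphi(i/n,\cdot)$ has bounded second derivative on $[i/n,1]$. This proves \eqref{rep1}. By \eqref{ode} and the bounded variation of $\varphi$,
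\[
\frac{\sigma^2}n\sum_l\varphi_lM_l=\sum_j\frac{\xi_j}j\cdot\frac{\sigma^2}n\sum_{l<j}\varphi_l=\frac1n\sum_j\psi_j\xi_j+M_i+O(\mathcal E),
\]
which gives \eqref{rep2}. Next, $n\mathcal E\le M_1+2\sum_lP_{l-1}/l$. Summation by parts in \eqref{rep1} gives $T^*\le Cn^{-1}\max_j(|X_j|+|H_j|)+C\mathcal E$. Both norm bounds now follow from \eqref{doob}.
\end{proof}

\subsection{The posterior mean of the likelihood score}

Let $\lambda_b=\E\Lambda_{b-1}$, so that $\lambda_b\sim\alpha b^{\beta-1}$. To single out one column born at time $b$, we use the following law for a triple $(R,z,Z)$, with expectation $\E^b$. The vector $R$ has density $\Lambda_{b-1}/\lambda_b$ with respect to its original law. Given $R=r$, the column $z$ has the law underlying $\E_{r,b}$, and the matrix $Z$ independently has law $\Lik_r$.

The density is at most $C$ and involves only $R_1,\dots,R_{b-1}$. So, for $l\ge b$, $R_l$ keeps its original law and is independent of $R_1,\dots,R_{l-1},z_1,\dots,z_l$. By \eqref{mecke}, for $f\ge0$,
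\begin{equation}\label{palm}
\E\sum_{z\in Z}f(z,Z)=\sum_{b=2}^n\lambda_b\,\E^bf(z,Z+z).
\end{equation}
Also by \eqref{mecke}, $\langle\,\cdot\,\rangle=\E^b[\,\cdot\mid z,Z]$ is the posterior mean in the original model when the observed matrix is $Z+z$. In the next two lemmas, $b$ may depend on $n$, and all norms and limits in probability refer to $\E^b$.

\begin{lemma}\label{lem:lin}
The variables $\sqrt{b/n}\sum_{i>\delta n}|\partial_i\ell_z|$ are bounded in $L^{4/3}$, uniformly in $2\le b\le n$. If $b=o(n)$, then $1/(q(1-q))=O_P(b)$ and
\[
\sqrt{b/n}\sum_{i>\delta n}\E^b|\partial_i\ell_z-\chi_iM_i|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the first variable is at most
\[
(bq)^{1/2}\Bigl(\sum_{i>\delta n}z_i(\partial_i\ell_z)^2\Bigr)^{1/2}+\Bigl(b\sum_{i>\delta n}(1-z_i)(\partial_i\ell_z)^2\Bigr)^{1/2}.
\]
The factor $(bq)^{1/2}$ is bounded in $L^4$ by \eqref{doob}. The other two square roots are bounded in $L^2$ by Lemma~\ref{lem:col}. This proves the first claim. Also $\sqrt{b/n}\sum_{i>\delta n}|\chi_iM_i|\le2\sqrt{bn}\max_{i>\delta n}|M_i|$ is bounded in $L^2$. By uniform integrability, the last claim only needs convergence in probability.

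Let $m=\lfloor\delta n\rfloor$, which exceeds $b$ for large $n$. By \eqref{doob}, $\max_{j\ge m}|P_j-q|=o_P(1/b)$. Lemma~\ref{lem:col}~c) then shows that $1/(q(1-q))=O_P(b)$. It also shows that $P_j/q$ and $(1-P_j)/(1-q)$ tend to $1$ in probability, uniformly in $j\ge m$.

By \eqref{der}, if $z_i=1$ then $\partial_i\ell_z$ equals $M_i'=\sum_{l>i}\xi_l/(S_{l-1}P_{l-1})$. Since $z$ contains $nq$ nodes,
\[
\sum_{i>\delta n}z_i|\partial_i\ell_z-\chi_iM_i|\le n\max_{i>m}|qM_i'-M_i|.
\]
We have $P_mM_i'-M_i=\sum_{l>i}h_l\xi_l/l$, where $h_l=lP_m/(S_{l-1}P_{l-1})-1$. Given $R$, the $h_l$ with $l>m$ are predictable, and $\max_{l>m}|h_l|\to0$ in probability. Truncating them at an arbitrarily small level and applying Doob's inequality, we get $\max_{i>m}|P_mM_i'-M_i|=o_P((bn)^{-1/2})$. Since $q/P_m\to1$ and $\max_{i>m}|M_i|=O_P((bn)^{-1/2})$, we can replace $P_m$ by $q$. The nodes with $z_i=0$ are treated in the same way, with $1-P_j$, $1-q$ and $-\xi_l$ in place of $P_j$, $q$ and $\xi_l$.
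\end{proof}

The variable $M_i$ depends on the unknown fitness parameters through the $P_l$. The next lemma shows that $T_i$ is asymptotically its posterior mean, and it is the main step of the proof.

\begin{lemma}\label{lem:key}
Let $e_n(b)=\sqrt{b/n}\,\sum_{i>\delta n}\E^b|\langle\partial_i\ell_z\rangle-u_i(z)|$. Then $e_n(b)\le C$ for $2\le b\le n$. If $b=o(n)$ and $nd_n^2=o(b)$, then $e_n(b)\to0$.
\end{lemma}

\begin{proof}
Boundedness follows from Lemmas~\ref{lem:rep} and~\ref{lem:lin}. For the limit, by Lemma~\ref{lem:lin} it suffices to prove that
\begin{equation}\label{goal}
\E^b\max_{i>\delta n}|T_i-\langle M_i\rangle|=o((bn)^{-1/2}).
\end{equation}
Put $F_j=\sum_{l\le j}(\zeta_l-\sigma^2M_l)$. We apply $\langle\cdot\rangle$ to \eqref{rep2} and sum by parts. Since $\langle T_i\rangle=T_i$, $\varphi_n=0$ and $|\varphi_{j+1}-\varphi_j|\le C/j$,
\[
\max_{i>\delta n}|T_i-\langle M_i\rangle|\le\frac Cn\sum_{j<n}\frac{|\langle F_j\rangle|}j+C\langle\mathcal E\rangle.
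\]
By \eqref{doob}, $\E^b|F_j|\le C\sqrt{j/b}$ for all $j$. By dominated convergence, \eqref{goal} follows if $\max_j\E^b|\langle F_j\rangle|=o(\sqrt{n/b})$. The same bound controls $F_j$ when $j/n$ is small. So it is enough to fix $a\in(0,1)$, put $m=\lfloor an\rfloor$, and prove that
\begin{equation}\label{goal2}
\E^b|\langle F_j-F_m\rangle|=o(\sqrt{n/b})
\end{equation}
for every sequence $j=j_n\in(m,n]$. In the four steps below, sums run over $m<l\le j$, constants may depend on $a$, and $\approx$ means that the difference is $o(\sqrt{n/b})$ in $L^1$.

\emph{Step 1: $\sum\zeta_l\approx\sum(R_l-1)(z_l-q)$.} The difference is
\[
\sum R_l\Bigl(\frac l{S_l}-1\Bigr)\xi_l-\sum(R_l-1)(P_{l-1}-P_m)-(P_m-q)\sum(R_l-1).
\]
The first sum is a martingale given $R$, and $\E^b(l/S_l-1)^2\le C/l$. The other two sums have orthogonal terms, because $R_l$ is independent of the past. By \eqref{doob}, each of the three parts is $O(b^{-1/2})$ in $L^1$.

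\emph{Step 2: $\sum(z_l-q)\langle R_l-1\rangle\approx\sigma^2\sum(z_l-q)\langle\partial_l\ell_z+G_l\rangle$.} Here $G_l$ is computed from $Z$, without the added column. With respect to the original law of $R$ and counting measure, $(R,z,Z)$ has density $f_r(z,y)=\nu_r(z)\Lik_r(y)/\lambda_b$. For $l>b$ we have $\partial_l\ln f_r=\partial_l\ell_z+G_l$. Expand $f_r$ and $\partial_lf_r$ in $r_l$ around $1$, as in Lemma~\ref{lem:pair}. For each $(z,y)$ this gives
\[
\bigl|\E[(R_l-1)f_R-\sigma^2\partial_lf_R]\bigr|\le C\,\E\int_v^{\bar v}|\partial_l^2f_{R^x}|\,dx,
\]
where $R^x$ is $R$ with the coordinate $l$ replaced by $x$. We have $|z_l-q|\le1$ and $\E_{r,b}|z_l-q|\le C/b$. Since $z$ and $Z$ are independent given $R$, Lemmas~\ref{lem:col} and~\ref{lem:mat} give, for every $r$,
\[
\sum_{z,y}|z_l-q|\,|\partial_l^2f_r(z,y)|\le C\bigl(\E_{r,b}J_l+d_l/b\bigr)\le C\,(1/l+d_l/b).
\]
The total error is thus $O(1+nd_n/b)$. By the two assumptions on $b$, it is $o(\sqrt{n/b})$.

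\emph{Step 3: $\sum(z_l-q)G_l\approx0$.} Write $z_l-q=\xi_l+(P_{l-1}-q)$. Given $(R,Z)$, the $G_l$ are constants and the $\xi_l$ are martingale differences. So $\sum\xi_lG_l$ has second moment at most $Cnd_n/b$. By \eqref{doob} and the Cauchy--Schwarz inequality, $\sum(P_{l-1}-q)G_l$ has $L^1$ norm at most $C\sqrt{nd_n/b}$. Finally, the assumptions imply that $d_n\to0$.

\emph{Step 4: $\sum(z_l-q)\partial_l\ell_z\approx\sum M_l$.} By Lemma~\ref{lem:lin}, with $a$ in place of $\delta$, we can replace $\partial_l\ell_z$ by $\chi_lM_l$. Since $(z_l-q)\chi_l=1+(1-2q)\chi_l$, it remains to show that $\sum\chi_lM_l\approx0$. From $2\xi_lM_l=l(M_{l-1}^2-M_l^2)-\xi_l^2/l$ we get
\[
\Bigl|\sum(z_l-q)M_l\Bigr|\le n\max_{l\ge m}M_l^2+\sum\frac{\xi_l^2}l+\sum|P_{l-1}-q|\,|M_l|.
\]
The right-hand side has mean $O(1/b)$. As $1/(q(1-q))=O_P(b)$, it follows that $\sum\chi_lM_l=O_P(1)$. Thus $\sqrt{b/n}\sum\chi_lM_l$ tends to zero in probability. It is bounded in $L^2$, so it also tends to zero in $L^1$.

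Conditional expectation is a contraction of $L^1$, and $z_l-q$ is a function of $z$. So the four steps give $\langle\sum\zeta_l\rangle\approx\sigma^2\langle\sum M_l\rangle$, which is \eqref{goal2}.
\end{proof}

\subsection{Evaluation of the constants}

\begin{lemma}\label{lem:clt}
There is a continuous centred Gaussian process $Y$ on $(0,1]$ with covariance $\varphi$. The following limits hold in distribution, for the uniform norm on $t\in[\delta,1]$.
\begin{itemize}
\item[a)] Let $z^{(k)}$ be the columns of the attributes born by a fixed time $B$. Jointly in $k$ and with $(p_k)$, we have $\sqrt n\,T_{\lceil nt\rceil}(z^{(k)})\to\sqrt{p_k(1-p_k)}\,Y_k(t)$.
\item[b)] Under $\E^b$, if $b\to\infty$ and $b=o(n)$, then $\sqrt{bn}\,T_{\lceil nt\rceil}\to\sqrt{\mathcal W}\,Y(t)$, with $Y$ independent of $\mathcal W$. Moreover, $\mathcal W>0$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
For independent Brownian motions $\mathcal B$ and $\mathcal B'$, put
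\[
Y(t)=\sigma\int_0^1\varphi(t,s)\,d\mathcal B'_s-\int_0^1\psi(t,s)\,d\mathcal B_s.
\]
On either side of $s=t$, each integrand is a function of $t$ times a function of $s$, so $Y$ is continuous. Multiply \eqref{ode} by $\partial_s\varphi(t',s)$ and integrate over $s$. This gives
\[
\int_0^1\bigl[\sigma^2\varphi(t,s)\varphi(t',s)+\psi(t,s)\psi(t',s)\bigr]\,ds=\varphi(t,t'),
\]
so $Y$ has the required covariance.

Choose $m=o(n)$ with $m/b\to\infty$. Generate a column by $z_l=\one\{V_l\le P_{l-1}\}$ for $l>b$, with i.i.d.\ uniform variables $V_l$. For $l>m$, put $\xi_l'=\one\{V_l\le P_m\}-P_m$. Given $R$, the variables $\xi_l-\xi_l'$ are martingale differences. Their second moments are at most the mean of $|P_{l-1}-P_m|$, which is $O((bm)^{-1/2})=o(1/b)$. The variables $\zeta_l-(R_l-1)\xi_l$ are also martingale differences given $R$, with second moments $O(1/(lb))$. By \eqref{doob} and Doob's inequality, uniformly in $s\in[0,1]$,
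\[
\sqrt{b/n}\,\bigl(X_{\lfloor ns\rfloor},H_{\lfloor ns\rfloor}\bigr)=\sqrt{b/n}\sum_{m<l\le ns}\xi_l'\,(1,R_l-1)+o_P(1).
\]
Given the history up to time $m$, the vectors $\xi_l'(1,R_l-1)$ are i.i.d., bounded and centred, with covariance $P_m(1-P_m)\,{\rm diag}(1,\sigma^2)$. Those of different columns are uncorrelated, since their uniform variables are independent. Suppose that $bP_m(1-P_m)$ converges in distribution to a variable $D$. Since $b/n\to0$, Donsker's theorem for triangular arrays applies conditionally. It gives the limit $\sqrt D\,(\mathcal B,\sigma\mathcal B')$, with Brownian motions that are independent of $D$ and independent across columns. After summation by parts, the main term of \eqref{rep1} is a linear function of $(X,H)$ that is continuous for the uniform norm. So $\sqrt{bn}\,T_{\lceil nt\rceil}\to\sqrt D\,Y(t)$.

In case a), $P_m(k)\to p_k$ a.s., and the claim follows. In case b), it remains to show that $bP_m\to\mathcal W$ in distribution. The fitness parameters of the successive holders of the attribute are i.i.d.\ copies of $R_1$. While their sum is $x$, node $l+1$ adopts the attribute with probability $x/S_l$, and $\sup_{l\ge b}|S_l/l-1|\to0$ in probability. In the time scale $s=\ln(l/b)$, the successive waiting times therefore converge jointly to exponential times with the corresponding rates $x$. Hence $bP_{\lfloor be^s\rfloor}\to e^{-s}W_s$ in distribution for fixed $s$. By \eqref{doob}, $b(P_m-P_{\lfloor be^s\rfloor})$ has $L^2$ norm at most $Ce^{-s/2}$. Letting $s\to\infty$ gives the claim. Finally, $\mathcal W>0$ a.s.\ by Lemma~\ref{lem:col}~c).
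\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wide}]
By \eqref{palm} and Lemma~\ref{lem:key},
\begin{equation}\label{sumerr}
\frac1n\sum_{i>\delta n}\E\sum_{z\in Z}\bigl|\E[\partial_i\ell_z\mid Z]-u_i(z)\bigr|\le\frac C{\sqrt n}\sum_{b=2}^nb^{\beta-3/2}e_n(b)=o(\epsilon_n).
\end{equation}
Indeed, for $\beta<1/2$ we have $nd_n^2\to0$, so $e_n(b)\to0$ for each fixed $b$, and dominated convergence applies. For $\beta=1/2$ the sequence $nd_n^2$ is bounded. So $e_n(b)\to0$ along every sequence in the range
\begin{equation}\label{range}
\ln n\le b\le n/\ln n,
\end{equation}
and hence uniformly in this range. The other values of $b$ contribute $O(n^{-1/2}\ln\ln n)$.

For $i>\delta n$, both $d_i$ and $\E|G_i^N|$ are $o(\epsilon_n)$. So Lemma~\ref{lem:pair} and \eqref{sumerr} give $\mathsf D_\delta(\kappa U)=o(\epsilon_n)$. By Lemma~\ref{lem:red}, it remains to find the asymptotics of $\kappa\mathsf A_\delta(U)$ and to let $\delta\to0$.

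\emph{The case $\beta<1/2$.} By Lemma~\ref{lem:rep}, removing the columns born after a fixed time $B$ changes $\sqrt n\,\mathsf A_\delta(U)$ by at most $C\sum_{b>B}b^{\beta-3/2}$. The same bound holds for the tail of the series in \eqref{Klow}. Indeed, $\E[|\omega_k|\mid p_k]\le2\sqrt{p_k}$, the mean of $p_k$ is at most $C/b$ for an attribute born at time $b$, and $\varphi(t,t)\le1/t$. In particular $K_\beta<\infty$.

Consider the finitely many remaining columns. Their frequencies tend a.s.\ to the $p_k$. By the strong law for martingale differences, the empirical measure of the pairs $(i/n,(Z_{i,k})_k)$ tends a.s.\ to the product of Lebesgue measure and the Bernoulli$(p_k)$ laws. By Lemma~\ref{lem:clt}~a) and the continuity of the $Y_k$, the truncated scores satisfy
\[
\frac{\sqrt n}{n^2}\sum_{i,j>\delta n}|U_i-U_j|\longrightarrow
\int_\delta^1\!\!\int_\delta^1\E\Bigl[\Bigl|\sum_k\bigl(\omega_kY_k(s)-\omega_k'Y_k(t)\bigr)\Bigr|\Bigm|(p_k,Y_k)_k\Bigr]ds\,dt
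\]
in distribution. The left-hand side is at most $4\sqrt n\sum_kT^*(z^{(k)})$, which is bounded in $L^2$. So the means converge. Letting $B\to\infty$ and then $\delta\to0$ gives \eqref{Klow}.

With positive probability there is a $k$ with $\omega_k\omega_k'<0$. For $s,t<1$, the Gaussian variable $\omega_kY_k(s)-\omega_k'Y_k(t)$ then has positive conditional variance, because $\varphi>0$ there. Hence $K_\beta>0$.

\emph{The case $\beta=1/2$.} By \eqref{sumerr}, the sum $\sum_{z\in Z}(1-z_i)u_i(z)$ differs from $\E[G_i^0\mid Z]$ by $o(\epsilon_n)$ in $L^1$, on average over $i>\delta n$. Since $\E|G_i^0|=O(n^{-1/2})=o(\epsilon_n)$, we can drop this sum from $U_i$. By Lemma~\ref{lem:rep}, we can also drop the columns born outside the range \eqref{range}.

What is left of $U_i-U_j$ is the sum of $z_iu_i-z_ju_j$ over the columns of $Z$ in $\mathcal A$, where $\mathcal A$ now consists of the columns born in that range and containing $i$ or $j$. Uniformly in $r$, we have $\nu_r(\mathcal A)\le C\sum_{b\ge\ln n}b^{-3/2}\to0$. The triangle inequality gives an upper bound for the absolute mean of the sum, and the event $Z(\mathcal A)=1$ gives a lower bound. Together they show that this mean is
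\[
(1+o(1))\sum_{z\in\mathcal A}\E[\nu_R(z)]\,|z_iu_i(z)-z_ju_j(z)|.
\]
We may replace the last factor by $z_i|u_i|+z_j|u_j|$. The error is at most $z_iz_j(|u_i|+|u_j|)$, whose average over $i$ and $j$ is at most $CqT^*$, and $\sum_b\lambda_b\E^b[qT^*]=O(n^{-1/2})$. Therefore
\[
\mathsf A_\delta(U)=2(1-\delta)\sum_{\ln n\le b\le n/\ln n}\lambda_b\,\E^b\Bigl[\frac1{c_n}\sum_{i>\delta n}z_i|T_i|\Bigr]+o(\epsilon_n).
\]
Along any sequence in the range \eqref{range}, \eqref{doob} and Lemma~\ref{lem:lin} give $c_{\lfloor nt\rfloor}/c_n\to t$ in probability. The variable in brackets is at most $T^*$. So Lemmas~\ref{lem:rep} and~\ref{lem:clt}~b) show that, uniformly in this range, its mean is asymptotic to
\[
\frac{\E\sqrt{\mathcal W}}{\sqrt{bn}}\,\sqrt{\frac2\pi}\int_\delta^1\sqrt{\varphi(t,t)}\,dt.
\]
The sum of $\lambda_bb^{-1/2}$ over the range is asymptotic to $\alpha\ln n$. Finally, $\varphi(t,t)=(1-t^\theta)/(\theta t)$, and the substitution $x=t^\theta$ gives
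\[
\int_0^1\sqrt{\varphi(t,t)}\,dt=\theta^{-3/2}\,{\rm Beta}\Bigl(\frac1{2\theta},\frac32\Bigr).
\]
Letting $\delta\to0$ proves \eqref{Kcrit}. The constant is positive and finite because $0<\E\sqrt{\mathcal W}\le1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under assumption \eqref{ass}, we have found the exact asymptotics of the best expected Kendall's $\tau$ in the model of \cite{BCM} for every $\beta<1$, and its order for $\beta=1$. There are two consequences for the use of the model.
\begin{enumerate}
\item When $\beta<1$, no algorithm can keep the expected correlation with the true order away from zero as the network grows. By Remark~\ref{rem:segment}, this remains true on any growing initial segment of the nodes.
\item The parameter $\beta$ tells us which attributes to examine. Above $1/2$, the optimal order is already attained by asking whether a node's own new attributes were adopted again. At or below $1/2$, the score \eqref{score} attains the optimal constant. Of all the parameters, it uses only the coefficient of variation $\sigma$ of the fitness.
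\end{enumerate}

Some questions remain open. We have not proved that $\tau_n^*$ converges when $\beta=1$. In that case a positive fraction of the nodes hold rare attributes, and these can no longer be treated one at a time. The proofs also use the upper bound in \eqref{ass}, and heavy-tailed fitness parameters may lead to other rates. Finally, our results are asymptotic. It would be useful to compare the scores given here with the Monte Carlo algorithm of \cite{BCM} on matrices of moderate size.

\begin{thebibliography}{99}

\bibitem{AMS} G.~Aletti, C.~May and P.~Secchi. A central limit theorem, and related results, for a two-color randomly reinforced urn. \emph{Adv. in Appl. Probab.} 41 (2009), 829--844.

\bibitem{AK} K.~B. Athreya and S.~Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.} 39 (1968), 1801--1817.

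\bibitem{BCPR} P.~Berti, I.~Crimaldi, L.~Pratelli and P.~Rigo. Central limit theorems for an Indian buffet model with random weights. \emph{Ann. Appl. Probab.} 25 (2015), 523--547.

\bibitem{BB} G.~Bianconi and A.-L. Barab\'asi. Competition and multiscaling in evolving networks. \emph{Europhys. Lett.} 54 (2001), 436--442.

\bibitem{BCM} P.~Boldi, I.~Crimaldi and C.~Monti. A network model characterized by a latent attribute structure with competition. \emph{Information Sciences} 354 (2016), 236--256. Numerical values are quoted from arXiv:1407.7729.

\bibitem{CDMQR} I.~Crimaldi, M.~Del Vicario, G.~Morrison, W.~Quattrociocchi and M.~Riccaboni. Modeling networks with a growing feature-structure. arXiv:1504.07101.

\bibitem{GG} T.~L. Griffiths and Z.~Ghahramani. The Indian buffet process: an introduction and review. \emph{J. Mach. Learn. Res.} 12 (2011), 1185--1224.

\bibitem{KB} R.~E. Kalman and R.~S. Bucy. New results in linear filtering and prediction theory. \emph{J. Basic Eng.} 83 (1961), 95--108.

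\bibitem{KSY} D.~Kunisky, D.~A. Spielman and X.~Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LY} L.~Le Cam and G.~L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, 2000.

\bibitem{PSS} T.~Pham, P.~Sheridan and H.~Shimodaira. Joint estimation of preferential attachment and node fitness in growing complex networks. \emph{Sci. Rep.} 6 (2016), 32558.

\bibitem{Tal} M.~Talagrand. \emph{Mean Field Models for Spin Glasses}, Vol.~I. Springer, 2011.

\bibitem{TG} Y.~W. Teh and D.~G\"or\"ur. Indian buffet processes with power-law behavior. In \emph{Advances in Neural Information Processing Systems} 22, 2009.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

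\end{document}
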